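# ON THE SIMULATION OF THE SIMPLEX METHOD BY THE BFGS METHOD ON CONVEX QUADRATIC SPLINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BFGS method with exact line searches solves a nondegenerate, strictly convex quadratic program with simple bounds in finitely many iterations when it is applied to the quadratic spline of Li and Swetits. We show that this finite process can carry out simplex computations. Suppose a linear program has a nondegenerate least-index simplex path on which each negative multiplier stays negative until its constraint leaves the basis. We construct in polynomial time a nondegenerate quadratic program, a spline parameter and a starting point for which BFGS follows that path. The method starts from the identity matrix, uses exact arithmetic, and is never restarted. Consequently, for this method it is PSPACE-hard to decide whether a given bound is ever activated, and PSPACE-hard to estimate the number of iterations even within a factor exponential in the dimension.

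## 1. INTRODUCTION

### Background

Knowing that an algorithm is finite leaves two questions open: how long it runs, and whether its course can be foreseen without running it. We consider both questions for a quasi-Newton method of quadratic programming.

Li and Swetits [15,16] turned a strictly convex quadratic program with simple bounds into the unconstrained minimization of a quadratic spline, which they solved by Newton's method. Li [14] used conjugate gradients. Thomas [21] applied BFGS with exact line searches, restarting whenever the iterate changes polyhedron. He obtained linear convergence and, for nondegenerate programs, finite termination. His iteration count involves the time needed to reach the polyhedron of the solution. He traced most of the failures in his experiments to alternation between two polyhedra, and asked for an analysis without restarts.

Convergence without restarts follows from Powell's trace and determinant argument [18], and explicit linear rates are given in [11,19]. These rates depend on the condition number. In the other direction, Ding, Jin, Yang, and Zhou [7] give a lower bound on quadratics, where the run is no longer than the dimension. Liu, Li, and Wen [17] limit the order of superlinear convergence. For nondifferentiable functions, Lewis and Overton [13] and Xie [22] exhibit failures, and Chen [6] exhibits arbitrarily slow linear convergence. None of these works addresses the complexity of the finite process on a spline.

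Much more is known about the simplex method. Klee and Minty [12] showed that it can take exponentially many pivots, and Avis and Chvátal [3] did so for Bland's least-index rule [5]. See [4] for a recent bound on active set methods. Disser and Skutella [8] showed that a simplex run can solve NP-hard problems. Adler, Papadimitriou, and Rubinstein [1] proved PSPACE-completeness of prediction for a specially designed rule, and Fearnley and Savani [10] proved it for Dantzig's rule. We take the prediction question from these papers.

Theorem 3.5 below shows that unrestarted BFGS, with exact line searches and exact arithmetic, can be made to follow any nondegenerate least-index path whose negative multipliers persist. Theorem 4.2 deduces that, on nondegenerate programs in $n$ variables, the method can visit $2^{\Omega(n)}$ polyhedra. It also shows that distinguishing runs of at most $K$ iterations from runs of at least $2^{n/50}K$ iterations is PSPACE-hard. Thus, unless P = PSPACE, finite termination cannot be sharpened to an efficiently computable estimate that is even roughly correct on every instance.

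### Simply Bound Quadratic Programs

Only lower bounds will be needed. Consider

$$\min\{\tfrac12x^TAx-b^Tx\}\quad\text{subject to }x\ge\ell, \tag{1.1}$$

where $A\in\mathbf R^{n\times n}$ is symmetric positive definite and components of $\ell$ may be $-\infty$. For $0<\alpha<1/\|A\|$, put $E=I-\alpha A$ and $h=\alpha b$. By [16], the solution $x^*$ is the minimizer of the strictly convex spline

$$\Phi(x)=\tfrac12x^T(E-E^2)x-x^TEh+\tfrac12\|(\ell-(Ex+h))_+\|^2. \tag{1.2}$$

We say that bound $i$ is *on* at $x$ if $(Ex+h)_i<\ell_i$. The set of bounds that are on identifies the polyhedron containing $x$. The program is *nondegenerate* if $(Ex^*+h)_i\ne\ell_i$ for all $i$, which is strict complementarity. All norms are Euclidean.

### Example

The restarted method is easily made slow by the familiar zigzag of steepest descent. Take $A=\operatorname{diag}(1/2,\delta)$ with $0<\delta<1/16$, and let $b=0$, $\ell=(-2,-\infty)$ and $\alpha=1$. Then

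$$\Phi(x)=\tfrac18x_1^2+\tfrac12(-2-\tfrac12x_1)_+^2+\tfrac12\delta(1-\delta)x_2^2 .$$

The program is nondegenerate, and the bound is on exactly when $\partial_1\Phi<-1$. From a gradient $(\pm\gamma,\gamma)$, the exact steepest descent step size is at most $8$. Successive gradients are orthogonal, so the next one is $(\mp\gamma',\gamma')$ with $\gamma'\ge(1-8\delta)\gamma$. Starting at the gradient $(2,2)$, the method restarts at every step while $\gamma>1$, and so needs at least $1/(16\delta)$ iterations.

This example depends on discarding the matrix. In the rest of the paper the matrix is never discarded.

## 2. ALGORITHM

### Quasi-Newton Methods

Let $f$ be a strictly convex quadratic plus a sum of terms $\frac12M_i(-r_i)_+^2$, where $M_i>0$ and $r_i$ is affine with gradient $a_i$. Term $i$ is *on* where $r_i<0$. Let $G$ be the Hessian of the quadratic plus the sum of $M_ia_ia_i^T$ over the terms that are on.

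At a point with gradient $g$, the method holds a positive definite matrix $B=H^{-1}$. It minimizes $f$ along $d=-Hg$, taking a step $s=\tau d$. A subscript $+$ on an iteration quantity denotes its value after the step, and $y=g_+-g$. The update is

$$B_+=B-\frac{gg^T}{g^THg}+\frac{yy^T}{s^Ty},\qquad
H_+=\Pi H\Pi^T+\frac{ss^T}{s^Ty},\qquad \Pi=I-\frac{sy^T}{s^Ty}. \tag{2.1}$$

Since $g_+^Ts=0$,

$$s^Ty=\tau g^THg,\qquad d_+=-\Pi Hy,\qquad y^Td_+=0. \tag{2.2}$$

Define the subspace

$$N=\{v: Bv=Gv,\ g^Tv=0\}.$$

Every $v\in N$ satisfies $v^TGd=0$. The following lemma adapts the classical hereditary property of BFGS to splines.

**LEMMA 2.1** *Let $C$ be the set of terms that are on at exactly one end of a step. Then $N_+$ contains every $v\in N$ with $a_i^Tv=0$ for all $i\in C$. If $C$ is empty, then also $s\in N_+\setminus N$.*

*Proof.* The vector $y-Gs$ is a combination of the $a_i$ with $i\in C$. For $v$ as stated, $v^Ty=v^TGs=0$. Hence $B_+v=Bv=Gv=G_+v$ and $g_+^Tv=0$. If $C$ is empty, then $B_+s=y=G_+s$ and $g_+^Ts=0$, whereas $g^Ts<0$. ∎

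**THEOREM 2.2** *A run in $\mathbf R^n$ in which terms are switched on or off $k$ times in total has at most $n+2k$ steps.*

*Proof.* At most $k$ steps switch a term, and together they lower $\dim N$ by at most $k$. Each other step raises $\dim N$, which cannot exceed $n$. ∎

### The Simplex Method

Consider the rational linear program

$$\min\{c^Tz:\ r_i(z)=a_i^Tz-\beta_i\ge0,\ i=1,\dots,m\},\qquad z\in\mathbf R^\nu. \tag{2.3}$$

A basis $S$ consists of $\nu$ constraints with independent normals, and its vertex is their common zero. Let $\{u_j\}_{j\in S}$ be dual to $\{a_j\}_{j\in S}$. The multipliers are $\lambda_j=c^Tu_j$.

The least-index rule takes the least $l\in S$ with $\lambda_l<0$ and moves along $u_l$ until a constraint $e$ is met. Primes refer to the new basis, in which $e$ replaces $l$. Thus

$$\lambda'_e=\frac{\lambda_l}{a_e^Tu_l}>0,\qquad \lambda'_i=\lambda_i-\lambda'_e\,a_e^Tu_i. \tag{2.4}$$

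All paths considered end at an optimal basis. A path is *nondegenerate* if, at each of its bases, the multipliers are nonzero and the constraints outside the basis hold strictly. It is *persistent* if every negative multiplier stays negative until its index leaves the basis. A pivot *releases* $i$ if $\lambda_i>0>\lambda'_i$.

We shall start from an interior point. For this purpose we allow $\nu$ further affine functions, called *starting equations*, indexed after the constraints. They form the first basis and leave by the same rule, but they restrict nothing and never enter. Such a path is *prepared* if it is nondegenerate and persistent, its first multipliers are all negative, and it has the following property.

> **(R)** If a pivot releases any index, then it releases the index $l'$ that leaves next. Moreover, $|\lambda'_{l'}|\le\lambda_{l'}$, and the next pivot releases nothing.

**LEMMA 2.3** *Suppose the path of (2.3) from a basis $S_0$ is nondegenerate and persistent, with $T$ pivots. One can construct in polynomial time a program with $m+2\nu+3$ variables and $3m+2\nu+5$ constraints whose path is prepared and has $T'$ pivots, where*

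$$T\le T'\le(m+\nu+3)(T+\nu+2).$$

*Restricted to the original constraints, its bases first grow from the empty set to $S_0$. They then run through the original path, with repetitions and with the original multipliers.*

*Proof.* Put $c^\circ=\sum_{j\in S_0}a_j$. Add a variable $t$ and the constraint $t\ge(c-c^\circ)^Tz$, and minimize $(c^\circ)^Tz+t$. Take as starting equations $\kappa-r_j$ for $j\in S_0$, followed by $t^\circ-t$. Here $\kappa>0$ is small and $t^\circ$ is large. All first multipliers are $-1$. The constraints of $S_0$ enter one at a time, and then the new constraint enters. Its multiplier remains $1$ thereafter, and the original path follows.

There are now $m+\nu+2$ constraints and starting equations. Give each of them a variable $t_i$ with $0\le t_i\le1$, replace $r_i$ by $r_i+\kappa't_i$, and subtract $\kappa'\theta\sum_i t_i$ from the objective. Choose $\theta>0$ so that $2\theta$ is below the absolute value of every nonzero multiplier. Choose $\kappa'>0$ so small that, for all values of the $t_i$, the constraints outside each basis of the path remain strict. Add starting equations $\pm(t_i-\frac12)$, signed to have negative multipliers. Order the indices as follows:

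1. the constraints $t_i\ge0$;
2. the constraints $t_i\le1$;
3. the earlier constraints;
4. the new starting equations;
5. the earlier starting equations.

The reduced cost of $t_i$ is $-\kappa'(\lambda_i+\theta)$, with $\lambda_i=0$ outside the basis. Moving $t_i$ changes no other multiplier. Before each pivot of the earlier program, the rule therefore sets $t_i=0$ if $\lambda_i<0$, and $t_i=1$ otherwise.

When $l$ leaves, the multiplier of $t_l\ge0$ changes from $\kappa'(|\lambda_l|-\theta)\ge\kappa'\theta$ to $-\kappa'\theta$. By persistence, no other constraint $t_i\ge0$ is released. This proves (R). Nondegeneracy, persistence and the pivot count follow from the same description. Cramer's rule supplies constants $\kappa,t^\circ,\theta,\kappa'$ of polynomial length without following the path. ∎

### Implementation

From now until Theorem 3.5, (2.3) denotes a program with a prepared path. Let $L\ge m+\nu$ be its binary length, starting equations included.

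We write $O(t)$ for a quantity of norm at most $2^{CL}t$, and $\tilde O(t)$ for one of norm at most $2^{CL^2}t$. A positive scalar is $\Theta(t)$ if it is $O(t)$ and its reciprocal is $O(1/t)$. Set

$$\varepsilon=4^{-c_1L},\qquad R=\varepsilon^{-3},\qquad q=4^{-c_2L^2},\qquad \Lambda=q^{-3},\qquad M_j=\Lambda R^j .$$

The constants $C$ in $O$ are absolute. Those in $\tilde O$ may depend on $c_1$ but not on $c_2$. We fix first $c_1$ and then $c_2$ as sufficiently large integers.

The number of pivots is $O(1)$ in this notation. By Cramer's rule, so are all vertices and dual bases. The nonzero multipliers, nonzero slacks at vertices, edge lengths and objective decreases have absolute value $\Theta(1)$. Also, $M_j=\tilde O(\Lambda)$ for $j\le m+\nu+1$.

Number the starting equations $m+2,\dots,m+\nu+1$. Introduce variables $X=(z_0,z,\zeta)\in\mathbf R\times\mathbf R^\nu\times\mathbf R^m$. In every constraint and starting equation replace $\beta_j$ by $(1+z_0)\beta_j$. To each constraint $r_i$ add $q^7M_i^{-1/2}\zeta_i$. We keep the names $r_j$ and $a_j$ for the new functions and their gradients. Define

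$$f(X)=c^Tz+\frac\Lambda2z_0^2+\frac q2\|X\|^2+\frac12\sum_{i=1}^mM_i(-r_i(X))_+^2. \tag{2.5}$$

Adjoin to every basis the function $r_0=z_0$ and the $m$ coordinates of $\zeta$. The indices of the latter are called *auxiliary*. They never leave, and we give them the weight $M_j=q^{-12}$. Dual bases and multipliers now refer to these enlarged bases. The old multipliers are unchanged, and $\lambda_0$ is the objective value of the vertex. For an auxiliary index, $\lambda_j=O(q^7)$ and $u_j=a_j+O(q^7)$. Formula (2.4) still holds.

**LEMMA 2.4** *One can compute in polynomial time rational data for (1.1), with $n=1+\nu+m$, $\|A\|<1$ and $\alpha=1$, and an invertible affine map that turns $\Phi$ into $f$ plus a constant. Bound $i$ corresponds to term $i$. The initial matrix $I$ becomes a matrix $B^\circ$ whose blocks, with respect to $(z_0,z)$ and $\zeta$, are*

$$B^\circ=\begin{bmatrix}M_{m+1}a_0a_0^T+\sum_jM_ja_ja_j^T+O(M_m)&O(q^{-15/2})\\ O(q^{-15/2})&q^{-12}(I+O(1/R))\end{bmatrix}. \tag{2.6}$$

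*The sum is over the starting equations.*

*Proof.* Let $Y$ have the components $M_{m+1}^{1/2}z_0$, then $M_j^{1/2}r_j$ for the starting equations, and then $M_i^{1/2}r_i$ for the constraints. Its Jacobian and the inverse have the form

$$\Gamma=\begin{bmatrix}U&0\\V&q^7I\end{bmatrix},\qquad
\Gamma^{-1}=\begin{bmatrix}U^{-1}&0\\-q^{-7}VU^{-1}&q^{-7}I\end{bmatrix},$$

with $\|V\|^2=O(M_m)$ and $\|U^{-1}\|^2=O(1/M_{m+1})$. Put $Q=qI+\Lambda a_0a_0^T$ and $\hat Q=\Gamma^{-T}Q\Gamma^{-1}$. Up to a constant,

$$f=\tfrac12Y^T\hat QY+\hat c^TY+\tfrac12\|(\ell-Y)_+\|^2$$

for a rational vector $\hat c$, where $\ell$ is $0$ in the constraint components and $-\infty$ elsewhere. Set

$$E=(I+\hat Q)^{-1},\qquad A=I-E,\qquad b=h=-E\hat c .$$

The eigenvalues of $A$ lie in $(0,1)$, and the substitution $Y=Ex+h$ gives (1.2) up to a constant. BFGS with exact line searches is affine invariant, and the identity in the variables $x$ becomes

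$$B^\circ=\Gamma^T(I+\hat Q)^2\Gamma=\Gamma^T\Gamma+2Q+Q\Gamma^{-1}\Gamma^{-T}Q .$$

Multiplying out the blocks gives (2.6). ∎

We start at the point where $z_0=(1-\lambda_0)/\Lambda$ and the other functions of the first basis vanish.

## 3. CONVERGENCE

The mechanism is as follows. While a term is on, the matrix learns its weight. After the constraint is released, the matrix retains that weight, although the function no longer has the corresponding curvature. Among the improving edges, the one with the smallest remembered weight dominates the search direction. This is the least-index rule. The proof must keep the errors small over exponentially many pivots.

For the current basis $S$, let $J$ consist of $0$ and the constraints with positive multipliers, and let $P=S\setminus J$. Put $p_i=-M_ir_i(X)$ if $i=0$ or term $i$ is on, and $p_i=0$ otherwise. Whenever all terms that are on belong to $S$,

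$$g=\sum_{j\in S}(\lambda_j-p_j)a_j+qX. \tag{3.1}$$

A basis is *lagging* if the pivot leading to it released an index. With every basis of the path we shall associate an iterate satisfying four conditions.

**(C1)** The terms that are on are those of $J\setminus\{0\}$, and $|r_j(X)|\le\varepsilon$ for $j\in S$.

**(C2)** $\dim N\ge|J|$.

**(C3)** For each $j\in P$ there is a vector $w_j$ such that, with $\psi_j=Bw_j/M_j$,

$$|a_i^Tw_j|\le\sqrt q\ \ (i\in J),\qquad |a_k^Tw_j-\delta_{kj}|\le\varepsilon\ \ (k\in P),\qquad \|\psi_j-a_j\|\le\varepsilon^2 .$$

At a lagging basis the last inequality is waived for the leaving index $j=l$.

**(C4)** At a lagging basis,

$$p_i=\pi_i+O(\varepsilon)\ \ (i\in J),\qquad H=\tilde O(1/\Lambda),\qquad 1/(g^THg)=O(M_l), \tag{3.2}$$

for numbers satisfying $\pi_i=\Theta(1)$ when $i\ne0$, and $\lambda_0\le\pi_0=O(1)$.

By (R), lagging bases are never consecutive. The constants in (C4) will always be derived from (C1)–(C3) at the preceding basis, so they do not grow during the induction. Note that (C3) gives $w_j=u_j+O(\varepsilon)$.

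**LEMMA 3.1** *Assume (C1)–(C4). Then $N$ has a basis $\{v_i\}_{i\in J}$ with $a_k^Tv_i=\delta_{ki}$ for $k\in J$. If $S$ is not lagging, then $v_i=u_i+O(\varepsilon^2)$ and $p_i=\lambda_i+O(\varepsilon)$, and we put $\pi_i=\lambda_i$. If $S$ is not the last basis, then (3.2) holds, together with the following.*

*(a) $v_i=u_i+\dfrac{\pi_i-\lambda_i}{\lambda_l}u_l+O(\varepsilon)$, and $a_j^Tv_i=O(\varepsilon^2)$ for $j\in P\setminus\{l\}$.*

*(b) The direction $d$ is a positive multiple of $u_l+O(\varepsilon^2)$, and $M_ia_i^Td=O(q)\|d\|$ for $i\in J$.*

*(c) For any vector $y=O(1)$, the vector $Hy$ equals $\Lambda^{-1}\big((v_0^Ty)v_0+O(1/R)\big)$ plus a multiple of $d$.*

*Proof.* For $v\in N$ and $j\in P$,

$$\psi_j^Tv=w_j^TGv/M_j=\tilde O(\sqrt q)\|v\|. \tag{3.3}$$

Hence $|a_j^Tv|\le2\varepsilon^2\|v\|$, except possibly for $j=l$ at a lagging basis.

Suppose $S$ is not lagging. Then $v$ is determined by the numbers $a_i^Tv$, $i\in J$. With (C2), this gives the basis $v_i=u_i+O(\varepsilon^2)$. The equations $g^Tv_i=0$ and (3.1) give $p_i=\lambda_i+O(\varepsilon)$. The matrix $H$ maps $Gv_i/M_i=a_i+O(q)$ to $v_i/M_i$, and $\psi_j$ to $w_j/M_j$. Thus $H=O(1/\Lambda)$. If $l$ exists, the last estimate in (3.2) follows from

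$$g^THg\ge(w_l^Tg)^2/(w_l^TBw_l). \tag{3.4}$$

If $S$ is lagging, then $g=O(1)$ by (C4). The equation $g^Tv=0$ now determines $a_l^Tv$ through (3.1). This again gives the basis, and (a) holds in both cases.

For (b), the equation $v_i^TGd=0$ reads $M_ia_i^Td=-qv_i^Td$. For $j\in P\setminus\{l\}$ we have $\psi_j^Td=-w_j^Tg/M_j=O(1/(RM_l))$, while $1/\|d\|=O(M_l)$ by (3.2). Therefore $a_j^Td=O(\varepsilon^2)\|d\|$. The multiple is positive because $d$ is a descent direction.

For (c), expand $y$ in the vectors $Gv_i/M_i$ ($i\in J$), $g$, and $\psi_j$ ($j\in P\setminus\{l\}$). By (3.1) these form a basis, and the coefficients are $O(1)$. Taking the inner product with $v_0$ and using (3.3) shows that the coefficient for $i=0$ is $v_0^Ty+\tilde O(\sqrt q)$. Now apply $H$. ∎

In the next two lemmas, each line search is computed without the terms of constraints that were released in an earlier step and are still in the basis. Lemma 3.4 will show that these terms stay off, so that the computed steps are the true ones.

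**LEMMA 3.2** *Assume (C1)–(C4) at a basis other than the last. After three steps, or four if the pivot releases an index, the terms that are on are those of $J'\setminus\{0\}$, and $\dim N\ge|J'|$. In the four-step case, the first two estimates in (3.2) hold for $S'$.*

*During these steps no term outside $S'$ is on, and all gradients are $O(1)$. The first step has length $\Theta(1)$, and the others have length $O(1/\Lambda)$. The successive values of $1/(g^THg)$ are $O(M_l)$, $O(\Lambda)$, $O(\Lambda)$ and $O(M_{l'})$.*

*Proof.* Subscripts $1,\dots,4$ on $g,H,B,d,s,y,\Pi$ refer to these steps. Let $G$ and $G'$ be the Hessians belonging to $J$ and $J'$.

*Step 1: the edge is traversed.* By Lemma 3.1(b), the ray stays within $O(\varepsilon)$ of the simplex edge, and the $p_i$, $i\in J$, change by $O(q)$. The slope along $u_l+O(\varepsilon^2)$ is $\lambda_l+O(\varepsilon^2)$ until term $e$ turns on. By nondegeneracy, no other constraint outside $S$ is met. The line minimum occurs at $p_e=\lambda'_e+O(\varepsilon)$. Thus

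$$y_1=Gs_1-p_ea_e,\qquad Gs_1=O(q),\qquad s_1^Ty_1=\Theta(1),\qquad -a_e^Ts_1=\Theta(1).$$

For $i\in J$, Lemma 3.1(a) and (2.4) give

$$\gamma_i:=v_i^Ty_1=-p_e\,a_e^Tv_i=\lambda'_i-\pi_i+O(\varepsilon). \tag{3.5}$$

The objective decreases along the edge and $\pi_0\ge\lambda_0$. Hence $-\gamma_0=\Theta(1)$.

*Step 2: the multipliers are updated.* By (2.2) and Lemma 3.1(c),

$$d_2=-\Pi_1H_1y_1=-\Lambda^{-1}\Pi_1(\gamma_0v_0+O(1/R)). \tag{3.6}$$

From $H_1Gv_i=v_i$ and Lemma 3.1(b),

$$M_ia_i^Td_2=-\gamma_i+\tilde O(q)\qquad(i\in J).$$

We also need the component of $d_2$ on $a_e$. Use $y_1^Td_2=0$, $s_1^TGv_0=0$, and $s_1^TGs_1=\Theta(q)$ to obtain

$$p_e\,a_e^Td_2=s_1^TGd_2=\frac1\Lambda\left(\frac{s_1^TGs_1}{s_1^Ty_1}\gamma_0^2+O(q/R)\right)=\Theta(q/\Lambda). \tag{3.7}$$

The initial slope along $d_2$ is $-(\gamma_0^2+O(1/R))/\Lambda$. The curvature is $(\gamma_0^2+O(1/R))/\Lambda$, whichever constraint terms of $J\cup\{e\}$ are on. The step size is therefore $1+O(1/R)$, and $s_2^Ty_2=\Theta(1/\Lambda)$.

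After this step, $-M_ir_i=\lambda'_i+O(\varepsilon)$ for $i\in J$, and $p_e$ has changed by $\tilde O(q)$. Exactly the released terms have turned off.

*Step 3: the weight of term $e$ is learned.* Put $\omega=s_1^Tg_3=s_1^Ty_2$. Since $a_i^Ts_1=O(q/\Lambda)$ for $i\in J$,

$$\omega=M_e(a_e^Ts_2)(a_e^Ts_1)+O(q/\Lambda).$$

By (3.7), $\omega=\tilde O(q)$ and $1/\omega=O(1/q)$. Two applications of (2.1) give

$$H_3=\frac{\bar s\bar s^T}{s_1^Ty_1}+\tilde O(q^3),\qquad \bar s=\Pi_2s_1=s_1+\tilde O(q),\qquad \bar s^Tg_3=\omega .$$

Thus $d_3$ is parallel to $\bar s+\tilde O(q^2)$, and $1/(g_3^TH_3g_3)=O(q^{-2})$. Along that vector the slope is $\tilde O(q)$ and the curvature is at least $\Lambda/O(1)$. Hence $s_3=\tilde O(q/\Lambda)$, $y_3=\tilde O(q)$, and no term switches. Moreover, $\Pi_3=\tilde O(1)$ and $\Pi_3\bar s=\tilde O(q^2)$, so $H_4=\tilde O(1/\Lambda)$.

If nothing is released, Lemma 2.1 gives $\dim N\ge|J|-1+2=|J'|$, and we are done. Otherwise, (R) shows that $S$ is not lagging, so $\pi_i=\lambda_i$, and we take one more step.

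*Step 4: conjugacy is restored.* For $i\in J\cap J'$, the vector $v_i-(\gamma_i/\gamma_0)v_0$ is orthogonal to $a_e$ and to the released normals. By Lemma 2.1 it still belongs to $N$. Therefore

$$M_ia_i^Td_4=(\gamma_i/\gamma_0)\Lambda a_0^Td_4+\tilde O(q/\Lambda). \tag{3.8}$$

The vector $y_3=G's_3$ is parallel to $a_e+\tilde O(q)$. So $y_3^Td_4=0$ gives $a_e^Td_4=\tilde O(q/\Lambda)$.

Next, $B_4s_2$ equals $y_2$ plus a multiple of $y_3$. Hence

$$y_2^Td_4=-s_2^Tg_4=-s_2^Ty_3=\tilde O(q/\Lambda).$$

Substituting the changes in the $p_i$ during Step 2, and using (3.8), turns this into

$$(1+O(1/R))\,\gamma_0\,a_0^Td_4=\sum_{j\text{ released}}(\lambda_j+O(\varepsilon))\,a_j^Td_4+\tilde O(q/\Lambda). \tag{3.9}$$

The proof of Lemma 3.3, applied to Steps 1–3 alone, shows that (C3) now holds for $S'$ with no waiver. It follows that

$$a_j^Td_4=-(\lambda'_j+O(\varepsilon))/M_j+O(\varepsilon^2)\|d_4\|\qquad(j\in P'). \tag{3.10}$$

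These relations first give $d_4=O(1/M_{l'})$. Since $l'$ is released and has the least weight in $P'$, they then give

$$d_4=\frac{|\lambda'_{l'}|}{M_{l'}}\Big(u'_{l'}+\frac{\lambda_{l'}}{\gamma_0}u'_0+O(\varepsilon)\Big).$$

By (3.1), $-g_4^Td_4=(1+O(\varepsilon))(\lambda'_{l'})^2/M_{l'}$. By (3.8), $d_4^TG'd_4=(1+O(1/R))\Lambda(a_0^Td_4)^2$.

Put $\rho=|\lambda'_{l'}|/\lambda_{l'}$, which lies in $(0,1]$ by (R). Minimizing the current quadratic along $d_4$ changes $p_i$ by $-\rho\gamma_i+O(\varepsilon)$ for $i\in J\cap J'$. It changes $p_e$ by $\tilde O(q)$. The new values are $\pi'_i+O(\varepsilon)$, where

$$\pi'_i=(1-\rho)\lambda'_i+\rho\lambda_i\quad(i\in J\cap J'),\qquad \pi'_e=\lambda'_e .$$

These numbers are $\Theta(1)$ for $i\ne0$, so no term switches. Also $\pi'_0\ge\lambda'_0$.

Finally, $s_4=O(1/\Lambda)$ and $s_4^Ty_4=\Theta(1/\Lambda)$, so (2.1) preserves $H=\tilde O(1/\Lambda)$. If $k$ indices were released, Lemma 2.1 gives $\dim N\ge|J|-1-k+2=|J'|$. ∎

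**LEMMA 3.3** *Conditions (C1)–(C4) hold for the first basis after one step, and for each later basis after the steps of Lemma 3.2.*

*Proof.* At the starting point all terms are off. For auxiliary $j$, take $w_j=a_j$. For the other indices of the first basis, including $0$, add to $u_j$ the $\zeta$-component that makes the $\zeta$-component of $B^\circ w_j$ vanish. By (2.6), this correction is $O(q^{9/2})$, and

$$B^\circ w_j=M_j(a_j+O(1/R)),$$

with $M_{m+1}$ in place of $M_0$ when $j=0$.

Our choice of $z_0$ gives $u_0^Tg=1+O(q)$. Hence $d=-(u_0+O(1/R))/M_{m+1}$. The first step has length $O(1/\Lambda)$, switches no term, and changes $B$ by $O(M_{m+1})$. With Lemma 2.1, this proves the conditions for $J=\{0\}$.

Now consider a pivot. At the end of Step 1, replace $w_j$ by $\Pi_1w_j$ for $j\in P\setminus\{l\}$. For each index $j$ released by the pivot, define $w_j=\Pi_1v_j$. These vectors are not changed in the other steps. We have

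$$a_i^Ts_1=O(q/\Lambda)\ \ (i\in J),\qquad a_k^Ts_1=O(\varepsilon^2)\ \ (k\in P\setminus\{l\}).$$

Also, $y_1^Tw_j=0$ gives $a_e^Tw_j=O(q)$. Together with Lemma 3.1(a), this shows that each quantity in the first inequality of (C3) begins at $\tilde O(q)$ and grows by $\tilde O(q)$ per pivot. Each quantity in the second inequality, and each $|r_j|$ in (C1), begins at $O(\varepsilon^2)$ and grows by $O(\varepsilon^2)$ per pivot.

The first two terms of $B_+$ in (2.1) together annihilate $s$. So in every step, with $w$ and $w_+$ the vectors before and after,

$$B_+w_+=Bw-\frac{g^Tw}{g^THg}\,g+\frac{y^Tw_+}{s^Ty}\,y. \tag{3.11}$$

The last term vanishes in Step 1. In particular, for a released index $j$, taking $w=v_j$ gives

$$B_2w_j=M_ja_j+qv_j. \tag{3.12}$$

In the other steps, write $y=\bar Gs$ with $\bar G=qI+\sum_i\theta_iM_ia_ia_i^T$ and $0\le\theta_i\le1$. The sum is over $0$ and the terms that are on at either end. By the Cauchy–Schwarz inequality,

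$$\frac{|y^Tw|\,\|y\|}{s^Ty}\le\big(\|\bar G\|\,w^T\bar Gw\big)^{1/2}=\tilde O(\sqrt q\,\Lambda). \tag{3.13}$$

The one exception to the final estimate is the step in which term $j$ itself turns off. There the left side is $O(\Lambda)$.

By Lemma 3.2, the middle term of (3.11) is $O(M_j/R)$, except for $j=l'$ in Step 4. Apart from that case, $\|\psi_j-a_j\|$ begins at $O(\varepsilon^3)$ and grows by $O(\varepsilon^3)$ per step. In that case $Bw_{l'}=O(M_{l'})$, and (3.4) supplies the remaining part of (C4).

All these errors accumulate by addition over $O(1)$ pivots. Their totals are $\tilde O(q)$, $O(\varepsilon^2)$ and $O(\varepsilon^3)$. These are below the thresholds $\sqrt q$, $\varepsilon$ and $\varepsilon^2$ after every step, which closes the induction. ∎

**LEMMA 3.4** *Once a released term $j$ has turned off, $r_j$ is positive along all computed steps up to and including the one in which $j$ leaves the basis.*

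*Proof.* Suppose not, and let $X$ be the first point on the computed segments at which such a slack $r_j$ returns to zero. Up to $X$ the computed run is the true run, and $f$ is decreasing.

Number the steps so that term $j$ turns off in step $0$ and $X$ lies on step $K\ge1$. Let $X_k$ be the point where step $k$ begins, and put $\delta=f(X_0)-f(X)$. Step $0$ is a Step 2, so $1/\delta=O(\Lambda)$. Any initial part of a Step 1 has length at most $O(1)$ times its decrease in $f$, plus $O(1/\Lambda)$. All other steps have length $O(1/\Lambda)$. Hence $\|X-X_k\|=O(\delta)$ for $0\le k\le K$.

Let $w$ denote the current value of $w_j$, and put $\chi_k=w^TB_k(X-X_k)$. By (3.11),

$$\chi_k-\chi_{k+1}=\frac{w^Tg_k}{g_k^TH_kg_k}\,g_k^T(X-X_k)-\frac{w_+^Ty_k}{s_k^Ty_k}\,y_k^T(X-X_{k+1}). \tag{3.14}$$

For $k\ge1$, (3.1), (C3) and persistence give $w^Tg_k<0$. Convexity gives

$$g_k^T(X-X_k)\le f(X)-f(X_k)\le0 .$$

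By (3.13), expression (3.14) is therefore at least $-\tilde O(\sqrt q\,\Lambda\delta)$ for $1\le k<K$. Also $\chi_K\ge0$, because $X-X_K$ is a nonnegative multiple of $-H_Kg_K$.

For $k=0$, use (2.2) and $g_1^Ts_0=0$ to rewrite (3.14) as

$$w^Ty_0+\frac{(\tau_0w^Tg_0+w^Ty_0)\,g_0^T(X-X_0)-(w^Ty_0)\,g_1^T(X-X_1)}{s_0^Ty_0}.$$

Let $p=-M_jr_j(X_0)=\Theta(1)$. From Step 2,

$$w^Ty_0=p+\tilde O(q)>0,\qquad \tau_0w^Tg_0+w^Ty_0=\lambda'_j+O(\varepsilon)=-\Theta(1),\qquad s_0^Ty_0=\Theta(1/\Lambda).$$

Convexity now yields $\chi_0-\chi_1\ge p+\Theta(\Lambda\delta)-\tilde O(q)$. On the other hand, (3.12) gives $\chi_0=M_jr_j(X)+p+O(q)$. Summing over $k$,

$$M_jr_j(X)\ge\Theta(\Lambda\delta)-\tilde O(\sqrt q\,\Lambda\delta)-\tilde O(q)>0,$$

a contradiction. ∎

**THEOREM 3.5** *Let a rational program (2.3) and an initial basis be given. Suppose the least-index path is nondegenerate and persistent and reaches an optimum in $T$ pivots. One can construct in polynomial time a nondegenerate program (1.1) in $n=4m+4\nu+9$ variables with $\|A\|<1$, a rational starting point, and a distinct bound for each constraint of (2.3), with the following properties. Apply BFGS to (1.2) with $\alpha=1$, initial matrix $I$, exact line searches and no restarts. Then:*

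*(i) For each basis $S$ of the path, there is an iterate at which, among these $m$ bounds, exactly those with $i\in S$ and $\lambda_i>0$ are on. These iterates occur in the order of the path.*

*(ii) The bound for constraint $i$ is on at some iterate if and only if $i$ belongs to some basis of the path.*

*(iii) The method terminates after at least $3T$ and at most $n^2(T+1)$ iterations.*

*Proof.* Apply Lemmas 2.3 and 2.4. By Lemmas 3.2–3.4, the method takes one initial step and then three or four steps for each of the $T'$ prepared pivots. This proves (i). Every constraint enters with a positive multiplier, so it also proves (ii) up to the iterate $\bar X$ associated with the last basis.

It remains to examine the run after $\bar X$. At every earlier step, $B_+-B=\tilde O(\Lambda)$, $\tau=\tilde O(\Lambda)$ and $s=O(1)$. Thus $Bs=-\tau g$ implies $B^\circ s=\tilde O(\Lambda)$. By (2.6), the $\zeta$-component of each step is $O(q^{9/2})$, and hence so is that of $\bar X$.

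The last basis is not lagging, and its set $P$ consists of the auxiliary indices. For these, (3.1) gives $u_j^Tg=O(q^{11/2})$ at $\bar X$. The equations $v_i^Tg=0$ then give $g=O(q^{11/2})$.

The function $f$ is strongly convex with modulus $q$. Its minimizer and all later iterates therefore lie within $2\|g\|/q=O(q^{9/2})$ of $\bar X$. Every constraint slack at $\bar X$ has absolute value at least $q^3/\tilde O(1)$. Hence no term switches again, and the program is nondegenerate.

By Theorem 2.2, at most $n$ steps remain. The total is at least $3T$ and at most

$$1+4T'+n\le(n+3)(T+\nu+3)\le n^2(T+1).\qquad∎$$

## 4. COMPUTATIONAL HARDNESS

### Problem Generation

We now need hard simplex paths that are persistent. We use deformed cubes in the manner of [12,2]:

$$\max\sum_jc_jz_j\quad\text{subject to}\quad 0\le z_j\le D^{\nu-j}+\sum_{k>j}\kappa_{kj}z_k\quad(j=1,\dots,\nu). \tag{4.1}$$

Here the $c_j$ are odd integers, the $\kappa_{kj}$ are even integers, and $D$ is an integer exceeding $2\sum|\kappa_{kj}|$. Downward induction shows that the upper limit for $z_j$ lies in $(0,2D^{\nu-j})$. The vertices therefore correspond to $\sigma\in\{0,1\}^\nu$, where $\sigma_j=1$ selects the upper constraint. A pivot changes one $\sigma_j$.

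Call each index $j$ a *cell*. Define its *force* and *output* by

$$F_j=c_j+\sum_{i<j}\kappa_{ji}o_i,\qquad o_j=\sigma_jF_j .$$

The multiplier of its basic constraint is $F_j$ if $\sigma_j=1$, and $-F_j$ if $\sigma_j=0$. Forces are odd, so every path is nondegenerate. A cell is *settled* if its multiplier is positive, in which case $o_j=\max\{F_j,0\}$. We always start at $\sigma=0$. Two arrangements of cells will be used.

*Gates.* If $a,b\in\{0,1\}$, a settled cell with force $2a+2b-3$ outputs $a\wedge b$. Negation is the affine map $a\mapsto1-a$. Thus settled cells can evaluate any Boolean circuit.

*Counters.* Take $k$ cells, numbered for this purpose from last to first. Put $\xi_j=\sum_{i\ge j}o_i$, with $\xi_{k+1}=0$, and give cell $j$ the force $1-2\xi_{j+1}$. Then $\xi_j=\xi_{j+1}\oplus\sigma_j\in\{0,1\}$, and cell $j$ is settled exactly when $\xi_j=1$. Pivoting at the least unsettled $j$ adds one to the binary number $\xi_k\cdots\xi_1$. This is the Klee–Minty path, and it is persistent.

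**LEMMA 4.1** *From a quantified Boolean formula one can construct in polynomial time a program (4.1) with $\nu=4\nu_0$ cells, an ordering of its constraints, and a marked constraint, such that the least-index path is persistent. If the formula is false, the path has fewer than $2^{\nu_0}$ pivots and the marked constraint is in none of its bases. If the formula is true, the path has at least $2^{3\nu_0}$ pivots and the marked constraint enters.*

*Proof.* Write the formula as $Q_kx_k\cdots Q_1x_1\,\varphi_0(x_1,\dots,x_k)$, and put $\varphi_i=Q_ix_i\,\varphi_{i-1}$.

The first cells form a counter with $k+3$ digits, called the *clock*. Set $x_i=\xi_{i+2}$ for $i=1,\dots,k+1$. Next come gates computing $V_0=\varphi_0(x)$. Then, for $i=1,\dots,k+1$, add the following cells.

1. A *writer* with force $2V_{i-1}-1-2\Omega_i\Delta_i$, where
$$\Delta_i=\xi_1+(1-\xi_2)+\sum_{j<i}(1-x_j)+x_i .$$
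The positive integer $\Omega_i$ bounds $|V_{i-1}|$ at all vertices. The triangle inequality gives such bounds of polynomial length.
2. A *memory* with force $2o-1$, where $o$ is the output of this writer.
3. If $i\le k$, a gate computing $V_i$ from $V_{i-1}$ and minus the output of this memory. It takes their conjunction if $Q_i=\forall$, and their disjunction if $Q_i=\exists$.

Let $\nu_0$ be the number of cells so far. Append a second counter with $3\nu_0$ digits, replacing the constant $1$ in its forces by $2o-1$, where $o$ is the output of writer $k+1$. Mark the upper constraint of memory $k+1$.

Call a constraint *slow* if it belongs to the clock or is the upper constraint of a memory. Call the others *fast*. The fast constraints receive the smallest indices, with later cells first. The clock constraints follow, from the lowest digit to the highest. The upper constraint of memory $i$ is inserted just after the constraints of digit $x_i$.

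The clock advances only when no fast constraint has a negative multiplier. If $\Delta_i>0$, the forces of writer $i$ and memory $i$ are both negative. Hence memory $i$ can be set to $\sigma=1$ only when $\Delta_i=0$. This holds at exactly one clock value for each choice of the digits above $x_i$.

By the ordering, memory $i$ can be cleared only when all digits up to $x_i$ equal $1$. It must then be cleared before a higher digit changes. While its writer has $\sigma=0$, its output is minus the stored bit.

We claim that, for $0\le i\le k$, $V_i$ equals $\varphi_i(x_{i+1},\dots,x_k)$ throughout any clock value with

$$\xi_1=0,\qquad \xi_2=1,\qquad x_1=\dots=x_i=1 .$$

The tick leading to this value changes only $\xi_1$ and $\xi_2$. All gates were settled before it. Writers $1,\dots,i$ have negative forces before and after it, so their outputs remain $0$. No memory can be cleared while $\xi_1=0$. Thus the gates determining $V_i$ remain settled with constant inputs, which proves the claim for $i=0$.

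For $i>0$, apply the claim for $i-1$ at the earlier clock value that differs only in having $x_i=0$. There $\Delta_i=0$, so memory $i$ recorded $\varphi_{i-1}(0,x_{i+1},\dots)$. It has not been cleared since. At the present clock value, $V_{i-1}=\varphi_{i-1}(1,x_{i+1},\dots)$. The claim follows.

It follows that writer $k+1$ and memory $k+1$ are set at some time exactly when the formula is true. In that case the second counter runs through all its values as soon as the writer is set. Otherwise that counter never moves. This gives the two pivot counts.

Finally, we verify persistence. A pivot changes only the forces of later cells. By the ordering, a fast constraint or a clock constraint with a negative multiplier therefore keeps that multiplier until it leaves. The upper constraint of memory $i$ enters while $\Delta_i=0$, and by the claim its multiplier stays positive until the next tick. It is then negative until $\Delta_i$ vanishes again. That requires a higher digit to change, and the constraint leaves before this happens. ∎

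### Results

**THEOREM 4.2** *Consider BFGS on (1.2) with $\alpha=1$, initial matrix $I$, exact line searches, exact arithmetic and no restarts. The input is a rational, nondegenerate program (1.1) with $\|A\|<1$, together with a rational starting point.*

*(i) For every $k\ge1$ there is an input with $n=12k+9$, of binary length polynomial in $k$, on which the iterates visit at least $2^k$ polyhedra.*

*(ii) It is PSPACE-hard to decide whether a given bound is on at some iterate.*

*(iii) Given also an integer $K$ in binary, it is PSPACE-hard to distinguish runs of at most $K$ iterations from runs of at least $2^{n/50}K$ iterations.*

*Proof.* For (i), apply Theorem 3.5 to a counter with $k$ digits. The cells with positive multipliers are the digits equal to $1$, so the $2^k$ bases give different sets of bounds.

Deciding the truth of a quantified Boolean formula is PSPACE-complete [20]. Lemma 4.1 and Theorem 3.5(ii) therefore prove (ii).

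In this reduction $n=48\nu_0+9$. Take $K=n^22^{\nu_0}$. By Theorem 3.5(iii), a false formula gives at most $K$ iterations and a true formula gives at least $2^{3\nu_0}$. The latter exceeds $2^{n/50}K$ once $\nu_0$ is large, which can be arranged by padding the formula. ∎

Dixon [9] proved that, with exact line searches, all methods of the convex Broyden class generate the same points from the same initial point and matrix. Theorems 3.5 and 4.2 therefore hold for that whole class, including the DFP method.

## 5. CONCLUSIONS

Theorem 2.2 bounds the length of an unrestarted run by the dimension plus twice the number of switches. Theorems 3.5 and 4.2 show that these switches can encode an arbitrary polynomial-space computation. This happens on strictly convex, nondegenerate programs with simple bounds, starting from the identity matrix. Removing the restarts from the algorithm of [21] therefore does not yield a polynomial method. Unless P = PSPACE, it does not even yield a method whose iteration count can be estimated efficiently.

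### Directions of Future Research

*The spline parameter.* Our matrices are very ill conditioned, and $\alpha=1$ lies close to its upper limit $1/\|A\|$. We have not treated a fixed choice such as $\alpha=1/(2\|A\|)$.

*Persistence.* Persistence keeps a released term from turning on again in the middle of an edge. An analysis of that event might extend Theorem 3.5 to every nondegenerate least-index path.

*Other implementations.* The hardness results do not cover restarts, inexact line searches or rounding. We also do not claim membership in PSPACE, since the exact iterates may have very long rational representations.

## REFERENCES

[1] I. Adler, C. Papadimitriou, and A. Rubinstein, *On simplex pivoting rules and complexity theory,* in Proc. IPCO, 2014, pp. 13–24.

[2] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes,* Contemp. Math., 223 (1999), pp. 57–90.

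[3] D. Avis and V. Chvátal, *Notes on Bland's pivoting rule,* Math. Programming Stud., 8 (1978), pp. 24–34.

[4] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming,* arXiv:2507.16648.

[5] R. G. Bland, *New finite pivoting rules for the simplex method,* Math. Oper. Res., 2 (1977), pp. 103–107.

[6] Y. Chen, *Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data,* arXiv:2612.20730, 2026.

[7] L. Ding, Q. Jin, J. Yang, and B. Zhou, *On the complexity of BFGS method for smooth convex optimization without strong convexity,* arXiv:2608.16009, 2026.

[8] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty,* in Proc. SODA, 2015, pp. 858–872.

[9] L. C. W. Dixon, *Quasi-Newton algorithms generate identical points,* Math. Programming, 2 (1972), pp. 383–387.

[10] J. Fearnley and R. Savani, *The complexity of the simplex method,* in Proc. STOC, 2015, pp. 201–208.

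[11] Q. Jin, R. Jiang, and A. Mokhtari, *Non-asymptotic global convergence rates of BFGS with exact line search,* arXiv:2404.01267, 2024.

[12] V. Klee and G. J. Minty, *How good is the simplex algorithm?,* in Inequalities III, Academic Press, New York, 1972, pp. 159–175.

[13] A. S. Lewis and M. L. Overton, *Behavior of BFGS with an exact line search on nonsmooth examples,* Optimization Online, 2008.

[14] W. Li, *A conjugate gradient method for the unconstrained minimization of strictly convex quadratic splines,* Math. Programming, 72 (1996), pp. 17–32.

[15] W. Li and J. Swetits, *A Newton method for convex regression, data smoothing, and quadratic programming with bounded constraints,* SIAM J. Optim., 3 (1993), pp. 466–488.

[16] W. Li and J. Swetits, *A new algorithm for solving strictly convex quadratic programs,* SIAM J. Optim., 7 (1997), pp. 595–619.

[17] B. Liu, C. Li, and Z. Wen, *The minimum Q-order of BFGS with exact line search is one,* arXiv:2609.00596, 2026.

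[18] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches,* in Nonlinear Programming, SIAM-AMS Proc. 9, 1976, pp. 53–72.

[19] A. Rodomanov, *Global complexity analysis of BFGS,* arXiv:2404.15051, 2024.

[20] L. J. Stockmeyer and A. R. Meyer, *Word problems requiring exponential time,* in Proc. STOC, 1973, pp. 1–9.

[21] W. H. Thomas II, *On the Use of Quasi-Newton Methods for the Minimization of Convex Quadratic Splines,* Ph.D. dissertation, Old Dominion University, 2007.

[22] Y. Xie, *BFGS on convex nonsmooth functions: convergence and failure,* arXiv:2611.39599, 2026.
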